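\documentclass{article}

\usepackage[left=3cm, right=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}

\title{\LARGE \bf A Capacity Threshold for Pricing Traffic Networks\\ with Vehicle Platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When human--driven and autonomous vehicles share a traffic network, selfish routing may have many equilibria, and a pricing policy should make all of them efficient. Mehr and Horowitz proved that fixed marginal cost prices, differentiated by vehicle class, achieve this if full autonomy multiplies the capacity of every link by the same factor $k$. Their result concerns BPR delays and assumes that the average headway is affine in the fraction of autonomous vehicles. In this work, we study how far this assumption can be relaxed while all links still share one headway curve. First, we consider any smooth curve that is not affine and under which every added vehicle increases congestion. We construct a network in which all fixed prices leave an equilibrium whose social delay exceeds the minimum by a factor exponential in the BPR exponent. Then, we study the platooning curve, where an autonomous vehicle keeps a short headway only behind another autonomous vehicle. For every integer $\beta\ge5$, we prove that prices making all equilibria optimal exist in every such network with exponents at most $\beta$ if and only if $k\le 1+y^2/(2\beta-2)$, where $y$ is the real root of $(y-2)(y^2+2\beta-5)=2$. Up to this threshold, marginal cost prices suffice. Above it, there is a network where no fixed link or path prices do. For the customary exponent $\beta=4$, we prove these two statements for $k\le1.84$ and $k\ge1.85$, respectively.
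\end{abstract}

\section{Introduction}\label{sec:intro}

Autonomous vehicles are expected to share roads with human drivers for many years. One of their main benefits is that they can travel in platoons with short headways, which may double or triple the capacity of a road once all vehicles are autonomous~\cite{lioris}. How much of this gain is available in mixed traffic depends on the technology. In~\cite{lazarcap,lazarrouting}, two capacity models were derived. In the first, an autonomous vehicle keeps a short headway behind any vehicle, and the average headway is affine in the fraction of autonomous vehicles. In the second, it does so only behind another autonomous vehicle, as is the case when close following requires communication, and the average headway is quadratic in this fraction. We refer to the second model as the platooning model.

Under either model, selfish route choice leads to a Wardrop equilibrium~\cite{wardrop}, whose overall or social delay can be far above the minimum~\cite{lazarrouting}. With one class of vehicles, marginal cost prices remove this inefficiency~\cite{pigou,beckmann}. With several classes, they turn an optimal flow into an equilibrium~\cite{dafermos}, but it has long been known that equilibria need not be unique and that marginal cost pricing need not be efficient~\cite{netter}. Since an operator cannot choose among equilibria, it is important to know when prices can make \emph{all} of them optimal.

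Mehr and Horowitz~\cite{mehr} obtained such a guarantee for Bureau of Public Roads (BPR) delays with arbitrary exponents. They required the network to be homogeneous, i.e.\ full autonomy must multiply the capacity of every link by the same factor $k$. For affine delays, homogeneity was later removed, first for parallel links~\cite{lazartoll,lazarmulti} and then for general networks~\cite{lazardiff}. All of these results use the first capacity model. For the platooning model, the price of anarchy was bounded in~\cite{lazarrouting}, and the optimization of lane tolls in mixed traffic has been studied as well~\cite{wang}. However, we are not aware of an earlier result that decides whether prices can make all equilibria optimal under this model.

In this paper, we study how far the theorem of~\cite{mehr} extends among homogeneous networks. Homogeneity compares only the capacities at zero and at full autonomy, so one might expect that the shape of the headway curve in between is irrelevant, provided that all links share it. We first show that this is false. Among smooth curves under which every added vehicle increases congestion, the affine curves are the only ones for which the theorem holds for all exponents. For any other such curve, the loss under the best fixed prices can grow exponentially with the exponent.

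Then, we bound the exponents by $\beta$ and show that, in the platooning model, the theorem does hold for an explicit range $k\le k_\beta$, where $k_\beta\approx1+2/(\beta-1)$. For every integer $\beta\ge5$, we prove that this range cannot be enlarged by any fixed prices, even if prices are assigned to paths and may be negative. For $\beta=4$, we locate the threshold between $1.84$ and $1.85$. Thus, with the customary BPR exponent, marginal cost prices make all equilibria optimal if platooning raises capacities by $80\%$, whereas no prices with this property need exist if it doubles them.

The rest of the paper proceeds as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:prior} states the known results that we use. In Section~\ref{sec:general}, we give the lower bound for general headway curves. In Section~\ref{sec:platoon}, we establish the threshold for the platooning model. Section~\ref{sec:concl} concludes. Two elementary estimates are proved in the appendices.

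\section{Nonatomic Routing Games}\label{sec:model}

A traffic network is a directed graph $G=(\NN,\LL,\WW)$ with nodes $\NN$, links $\LL$, and origin destination (O/D) pairs $\WW$. The superscript $c\in\{h,a\}$ indicates human--driven or autonomous vehicles. Each pair $w\in\WW$ has fixed demands $r_w^h,r_w^a\ge0$ and may use any path from its origin to its destination. The set $\PP_w$ of these paths is assumed to be nonempty. A flow vector $f=(f_p^h,f_p^a)$ is feasible if it is nonnegative and $\sum_{p\in\PP_w}f_p^c=r_w^c$ for all $w$ and $c$. We write $f_l^c$ for the resulting flow of class $c$ on link $l$, $f_l=f_l^h+f_l^a$ for the total flow, and $\alpha_l=f_l^a/f_l$ for the autonomy level of the link.

All links share a \emph{headway curve} $\phi:[0,1]\to(0,\infty)$ with $\phi(0)=1$ and $\phi(1)=\mu\le1$. At autonomy level $\alpha$, the capacity of link $l$ is $m_l/\phi(\alpha)$. Hence, every network in this paper has a homogeneous degree of capacity asymmetry $\mu$ in the sense of~\cite{mehr}. We call $k:=1/\mu$ the \emph{capacity gain}. We define the \emph{load} of link $l$ to be $x_l:=f_l\,\phi(\alpha_l)$, with $x_l=0$ if $f_l=0$. The BPR delay~\cite{bpr} of the link is
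\begin{equation}\label{eq:delay}
e_l(f)=a_l+\gamma_l\left(\frac{x_l}{m_l}\right)^{\beta_l},
\end{equation}
where $a_l,\gamma_l,m_l>0$, and the exponent $\beta_l$ is a positive integer. The partial derivatives of the load with respect to $f_l^h$ and $f_l^a$ depend only on the autonomy level. They are
\[
\phi^h(\alpha):=\phi(\alpha)-\alpha\phi'(\alpha),\qquad
\phi^a(\alpha):=\phi(\alpha)+(1-\alpha)\phi'(\alpha).
\]

\begin{definition}
A headway curve is \emph{admissible} if it is continuously differentiable and $\phi^h,\phi^a>0$ on $[0,1]$.
\end{definition}

\noindent We consider only admissible curves. With $\delta:=1-\mu$, the two models of~\cite{lazarcap,lazarrouting} are the \emph{affine curve} $\phi(\alpha)=1-\delta\alpha$ and the \emph{platooning curve}
\begin{equation}\label{eq:platoon}
\phi(\alpha)=1-\delta\alpha^2 .
\end{equation}
Both are admissible. For~\eqref{eq:platoon}, we have $\phi^h(\alpha)=1+\delta\alpha^2$ and $\phi^a(\alpha)=1-\delta\alpha(2-\alpha)$.

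The delay $e_p(f)$ of a path is the sum of the delays of its links. The \emph{social delay} is
\[
J(f)=\sum_{l\in\LL}f_l\,e_l(f),
\]
and $J^*$ is its minimum over feasible flows. A vehicle of class $c$ on path $p$ pays a price $\tau_p^c$ and incurs the \emph{cost} $e_p(f)+\tau_p^c$. We speak of \emph{link prices} if $\tau_p^c=\sum_{l\in p}\tau_l^c$ with $\tau_l^c\ge0$, and of \emph{path prices} if the $\tau_p^c$ are arbitrary real numbers. Prices are fixed: they may depend on all network data, but not on the realized flow.

\begin{definition}
A feasible flow is an \emph{equilibrium} if, for each O/D pair and each class, every path used by that class has minimum cost for it. Prices are \emph{optimal} if every equilibrium $f$ satisfies $J(f)=J^*$.
\end{definition}

\begin{remark}
Link prices are a special case of path prices. Our positive result uses link prices, while our negative results hold for all path prices.
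\end{remark}

\section{Prior Work}\label{sec:prior}

In this section, we collect three known results. The first one combines an existence theorem of Hartman and Stampacchia~\cite{hartman} with the variational description of equilibria~\cite{smith}.

\begin{proposition}\label{prop:vi}
If $Z\subset\mathbb{R}^n$ is nonempty, compact and convex, and $F:Z\to\mathbb{R}^n$ is continuous, then some $z\in Z$ satisfies $F(z)\cdot(z'-z)\ge0$ for all $z'\in Z$. In particular, an equilibrium exists under any path prices. Under link prices, every equilibrium $f$ satisfies
\begin{equation}\label{eq:vi}
\sum_{l\in\LL}\big(e_l(f)+\tau_l^c\big)\big(f_l^c-\tilde f_l^c\big)\le0
\end{equation}
for each class $c$ and every feasible flow $\tilde f$.
\end{proposition}

Let $f^*$ be a minimizer of $J$. The associated \emph{marginal cost prices} are
\begin{equation}\label{eq:mc}
\tau_l^c=f_l^*\,\frac{\partial e_l}{\partial f_l^c}(f^*),\qquad l\in\LL,\ c\in\{h,a\},
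\end{equation}
with $\tau_l^c=0$ if $f_l^*=0$. The next result goes back to~\cite{dafermos}; see also~\cite[Proposition~1]{mehr}.

\begin{proposition}\label{prop:weak}
Under the prices~\eqref{eq:mc}, $f^*$ is an equilibrium.
\end{proposition}

\begin{proof}
The function $J$ is continuously differentiable, including at flows with empty links, and $\partial J/\partial f_p^c=e_p(f^*)+\tau_p^c$ at $f^*$. Thus, the first order optimality conditions are the equilibrium conditions.
\end{proof}

The result whose limits we study is~\cite[Theorem~1]{mehr}.

\begin{proposition}\label{prop:mh}
If the headway curve is affine, then the prices~\eqref{eq:mc} are optimal, for every network and all exponents.
\end{proposition}

\noindent Its proof rescales the autonomous demand so that each delay depends only on a total flow. No such rescaling is available when the load is nonlinear in the two flows.

\section{General Headway Curves}\label{sec:general}

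If the headway curve is not affine, then the number of autonomous vehicles that congest a link as much as one human--driven vehicle varies with the autonomy level. Two links with identical technology can therefore respond differently to an exchange of vehicles. In this section, we show that any such variation, however small, suffices to defeat all prices when the exponent is large.

\begin{theorem}\label{thm:general}
Let $\phi$ be an admissible headway curve that is not affine. There exist an acyclic graph, demands, and constants $c_0>0$ and $\lambda>1$ with the following property. For every positive integer $\beta$, there are link parameters with all exponents equal to $\beta$ such that, under any path prices, some equilibrium $f$ satisfies
\[
J(f)\ge c_0\lambda^\beta J^*.
\]
\end{theorem}

\begin{proof}
If $\phi^a/\phi^h$ were equal to a constant $q$ on $(0,1)$, then $\phi(\alpha)/(1-\alpha+q\alpha)$ would have zero derivative, and $\phi$ would be affine. Hence, there are $\alpha_0,\alpha_1\in(0,1)$, a positive integer $j$, and a number $\nu$ such that
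\begin{equation}\label{eq:nu}
(j+1)\frac{\phi^h(\alpha_0)}{\phi^a(\alpha_0)}<\nu<j\,\frac{\phi^h(\alpha_1)}{\phi^a(\alpha_1)}.
\end{equation}

Take two disjoint directed paths, which we call corridors: $\CC_0$ with $j$ links and $\CC_1$ with $j+1$ links. One unit of autonomous demand chooses between traversing all of $\CC_0$ and all of $\CC_1$. For each pair of links $l_0\in\CC_0$ and $l_1\in\CC_1$, one unit of human--driven demand chooses between traversing $l_0$ and $l_1$. Each of these unit demands has its own new origin and destination, which are attached to the ends of its two options by four new links, called connectors. Thus, it has exactly two paths. Let $\hat f$ route the autonomous unit along $\CC_0$ and all human--driven units along $\CC_1$. Finally, add a background demand of at least one unit from the tail to the head of each corridor link. This demand has only one path. We choose it so that, at $\hat f$, every link of $\CC_i$ has autonomy level $\alpha_i$.

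Let $\eta:=1/(5j(j+5))$, and set $a_l=2^{-\beta}\eta$ on all links. On a corridor link, let $m_l$ be its load at $\hat f$, with $\gamma_l=1+1/(2j)$ on $\CC_0$ and $\gamma_l=1$ on $\CC_1$. On a connector, let $m_l$ be its load when it carries its entire unit demand, and let $\gamma_l=\eta$. The delay of a connector is then at most $2\eta$ at every feasible flow.

We first bound $J^*$. Starting from $\hat f$, move an amount $\theta$ of each human--driven unit and an amount $\nu\theta$ of the autonomous unit to their other paths. At $\theta=0$, the derivative of the load is $(j+1)\phi^h(\alpha_0)-\nu\phi^a(\alpha_0)$ on $\CC_0$ and $\nu\phi^a(\alpha_1)-j\phi^h(\alpha_1)$ on $\CC_1$. Both are negative by~\eqref{eq:nu}. Therefore, for a small $\theta>0$, all links, including connectors, satisfy $x_l/m_l\le1/\lambda$ for some $\lambda\in(1,2]$. Neither $\theta$ nor $\lambda$ depends on $\beta$. It follows that $J^*\le c_1\lambda^{-\beta}$ for a constant $c_1$.

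It remains to show that, under any prices, some equilibrium has social delay at least $\eta$. Let $f$ be an equilibrium, and suppose that $J(f)<\eta$. Every corridor link carries at least one unit, so its delay is less than $\eta$. Hence, every path has delay at most $(j+5)\eta$. Moreover, no connector carries its entire unit, since it would then contribute more than $\eta$ to $J(f)$. Thus, each unit demand uses both of its paths, and their prices differ by at most $(j+5)\eta$.

Now consider $\hat f$. The delay of a path exceeds the sum of $\gamma_l$ over its corridor links by an amount in $[0,(j+5)\eta]$. For a human--driven unit, this sum is $1$ on the used path and $1+1/(2j)$ on the other. For the autonomous unit, it is $j+1/2$ on the used path and $j+1$ on the other. Since $2(j+5)\eta<1/(2j)$, the used path has the smaller cost in each case. Consequently, $\hat f$ is an equilibrium, and $J(\hat f)\ge1>\eta$. The theorem follows with $c_0=\eta/c_1$.
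\end{proof}

\begin{example}
Consider the platooning curve with $\mu=1/3$, which is the degree of asymmetry used in the example of~\cite{mehr}. The ratio $\phi^h/\phi^a$ equals $25/17$ at $\alpha_0=1/4$ and $11/3$ at $\alpha_1=3/4$. Hence,~\eqref{eq:nu} holds with $j=1$ and $\nu=3$, and three corridor links are enough for an exponential loss.
\end{example}

Together with Proposition~\ref{prop:mh}, Theorem~\ref{thm:general} shows that an admissible curve admits optimal prices for all networks and all exponents if and only if it is affine.

\section{The Platooning Curve}\label{sec:platoon}

Theorem~\ref{thm:general} does not say what happens for a given exponent. We now address this question for the platooning curve~\eqref{eq:platoon}. For an integer $\beta\ge4$, let $y_\beta$ be the real root of
\begin{equation}\label{eq:cubic}
(y-2)(y^2+2\beta-5)=2,\qquad\text{and let}\qquad k_\beta:=1+\frac{y_\beta^2}{2(\beta-1)}.
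\end{equation}
The left side of the equation is nonpositive for $y\le2$ and increasing for $y\ge2$, so the root is unique. Substitution gives $2.245<y_4<2.25$, and $2<y_\beta<2.21$ for $\beta\ge5$. In particular, $k_4>1.84$, and $k_\beta<2$ for all $\beta\ge4$. Also, $(\beta-1)(k_\beta-1)$ decreases to $2$ as $\beta$ grows. Some rounded values are
\[
\begin{array}{c|ccccc}
\beta&4&5&6&8&10\\\hline
k_\beta&1.842&1.607&1.471&1.324&1.246
\end{array}
\]

In this section and in the appendices, we use the abbreviations
\begin{equation}\label{eq:abbr}
B:=\frac{\beta-1}{2},\qquad \epsilon:=k-1=\frac{\delta}{\mu},\qquad y:=2\sqrt{B\epsilon},\qquad D:=2\delta+2\sqrt{\delta(B+\delta)}.
\end{equation}
The threshold enters both the positive and the negative result through the following fact.

\begin{proposition}\label{prop:sign}
For $k>1$, the number $y^2-y-D$ has the same sign as $k-k_\beta$.
\end{proposition}

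\begin{proof}
If $y\le1$, both numbers are negative. Let $y>1$. Since $D$ is the only positive root of $D^2=4\delta(B+D)$, the sign of $y^2-y-D$ is that of $(y^2-y)^2-4\delta(B+y^2-y)$. Substituting $\delta=y^2/(4B+y^2)$, this expression becomes
\[
\frac{y^3}{4B+y^2}\Big[(y-2)(y^2+2\beta-5)-2\Big].
\]
It has the sign of $y-y_\beta$, and hence of $k-k_\beta$.
\end{proof}

\subsection{Small Capacity Gains}

The following theorem extends Proposition~\ref{prop:mh} to the platooning model.

\begin{theorem}\label{thm:pos}
Let $\beta\ge4$ be an integer. Consider a network with the platooning curve, exponents $\beta_l\le\beta$, and capacity gain $k\le k_\beta$. Then, for any minimizer $f^*$ of the social delay, all equilibria induced by the marginal cost prices~\eqref{eq:mc} have social delay $J^*$.
\end{theorem}

As in the proof for affine delays in~\cite[Theorem~1]{lazardiff}, we compare an equilibrium with $f^*$ through~\eqref{eq:vi}. For nonlinear delays, this comparison leaves an error term on every link. We absorb these terms by using~\eqref{eq:vi} again, with a separate weight for each class. Weights of this kind are familiar from Rosen's uniqueness condition~\cite{rosen}, and the reduction to a single link is standard in price of anarchy bounds~\cite{correa}. The main step is to show that one pair of weights works at all autonomy levels. It is proved in Appendix~\ref{app:link}.

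\begin{proposition}\label{prop:link}
Let $\beta\ge4$ and $k\le k_\beta$. There exist $\kappa^h,\kappa^a>0$, depending only on $\beta$ and $k$, with the following property. Consider a link $l$ with the platooning curve and $\beta_l\le\beta$, and any two nonnegative flows $f$ and $f^*$ on it. Let $d_l^c:=f_l^c-f_l^{c*}$ and $\Delta_l:=e_l(f)-e_l(f^*)$, and let $\tau_l^c$ be given by~\eqref{eq:mc}. Then,
\begin{equation}\label{eq:link}
f_l^*\Delta_l-\tau_l^hd_l^h-\tau_l^ad_l^a\ \le\ \Delta_l\big(\kappa^hd_l^h+\kappa^ad_l^a\big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $f$ be an equilibrium. For each class $c$, define
\[
S^c:=\sum_{l\in\LL}\big(e_l(f^*)+\tau_l^c\big)d_l^c,\qquad T^c:=\sum_{l\in\LL}\Delta_l\,d_l^c .
\]
By Proposition~\ref{prop:weak}, $f^*$ is also an equilibrium. Applying~\eqref{eq:vi} at $f^*$ and at $f$, we obtain $S^c\ge0$ and $S^c+T^c\le0$. In particular, $T^c\le0$. Therefore, using~\eqref{eq:link},
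\begin{align*}
J(f)-J(f^*)&=\sum_{l\in\LL}(d_l^h+d_l^a)\,e_l(f)+\sum_{l\in\LL}f_l^*\Delta_l\\
&=\sum_{c}(S^c+T^c)+\sum_{l\in\LL}\big(f_l^*\Delta_l-\tau_l^hd_l^h-\tau_l^ad_l^a\big)\\
&\le\kappa^hT^h+\kappa^aT^a\le0 .
\end{align*}
Since $f^*$ is a minimizer, $J(f)=J^*$.
\end{proof}

\begin{remark}
Apart from its last line, the proof uses only the first order optimality of $f^*$. Thus, if the prices are computed at a local minimum $f^*$ of the nonconvex function $J$, every induced equilibrium still has social delay at most $J(f^*)$.
\end{remark}

\subsection{Large Capacity Gains}

We now show that the bound on $k$ in Theorem~\ref{thm:pos} is a limitation of fixed prices in general.

\begin{theorem}\label{thm:neg}
Suppose that $\beta\ge5$ is an integer and $k>k_\beta$, or that $\beta=4$ and $k\ge1.85$. Then, there exist an acyclic network with the platooning curve, capacity gain $k$ and all exponents equal to $\beta$, and a constant $c_0>0$, such that under any path prices, some equilibrium $f$ satisfies $J(f)\ge J^*+c_0$.
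\end{theorem}

The construction combines three kinds of links on which~\eqref{eq:link} becomes tight at the threshold. Link $0$ carries mostly human--driven vehicles, link $1$ carries mostly autonomous vehicles, and link $2$ carries autonomous vehicles at the optimum but is emptied at the inefficient equilibrium. We first describe these links in a limiting model with two variables. Let $s,t\in[-1,1]$ measure how far the human--driven and the autonomous vehicles, respectively, have moved from the optimum. The two flows change by $(-s,v_0t)$ on link $0$ and by $(s,-v_1t)$ on link $1$. In the limit, the loads of these links change by
\[
\xi_0:=v_0t-s,\qquad \xi_1:=(1+\delta)s-\mu v_1t,
\]
and, for link weights $W_0,W_1,W_2$, the social delay changes by
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(s,t):={}&W_0\big[(B+1)\xi_0^2-\delta v_0^2t^2\big]
+W_1\big[(s-v_1t)\xi_1+Bk\,\xi_1^2-\delta s^2\big]\\
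&+W_2\big[(1-t)^{\beta+1}-1+(\beta+1)t\big].
\end{aligned}
\end{equation}
The next proposition says that $(0,0)$ can be the only minimizer of $\Phi$, while at $(1,1)$ both classes strictly prefer to stay where they are. It is proved in Appendix~\ref{app:reduced}.

\begin{proposition}\label{prop:reduced}
Under the assumptions of Theorem~\ref{thm:neg}, there are rational numbers $0<v_0<v_1$ and weights $W_0,W_1,W_2>0$ such that $\Phi>0$ on $[-1,1]^2\setminus\{(0,0)\}$, and at $(s,t)=(1,1)$,
\begin{equation}\label{eq:corner}
W_1\xi_1-W_0\xi_0<0,\qquad v_0W_0\xi_0-v_1W_1\xi_1+W_2<0 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take the numbers of Proposition~\ref{prop:reduced}, and write $v_0=I_0/I$ and $v_1=I_1/I$ with positive integers $I,I_0,I_1$. We construct one network for each positive integer $R$ and show that one of them has the required property.

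\emph{The graph.} Start with node--disjoint links $0,1,2,L_1,\dots,L_{2I_1}$, which we call main links, and put $L_0:=L_{2I_1}$. The purpose of the links $L_i$ is to make the autonomous O/D pairs move together. The pair $w_0$ has human--driven demand $2$, and each of the pairs $w_1,\dots,w_{2I_1}$ has autonomous demand $2/I$. Each pair has its own new origin and destination, and two paths that traverse the following main links in the given order:
\begin{center}
\begin{tabular}{l|l|l}
O/D pair & first path & second path\\\hline
$w_0$ & $0$ & $1$\\
$w_1$ & $2,\ L_0$ & $L_1$\\
$w_i$, $i$ odd, $i>1$ & $L_{i-1}$ & $L_i$\\
$w_i$, $i$ even, $2\le i\le2I_0$ & $L_{i-1},\ 1$ & $L_i,\ 0$\\
$w_i$, $i$ even, $i>2I_0$ & $L_{i-1},\ 1$ & $L_i$
\end{tabular}
\end{center}
Each path is completed by its own new connector links. One group of main links consists of $0$, $2$ and the $L_i$ with even $i$, and another consists of $1$ and the $L_i$ with odd $i$. No connector joins the two groups, and each group forms a forest with the connectors inside it. Origins have no incoming links, destinations have no outgoing links, and each is attached once to each group. Hence, the graph is acyclic, and the listed paths are the only paths of these pairs. Finally, add a human--driven demand $R$ from the tail to the head of link $0$, and an autonomous demand $R$ from the tail to the head of link $1$. These two demands have no route choice.

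A feasible flow is described by a point $z=(s,t_1,\dots,t_{2I_1})$ of the cube $[-1,1]^{2I_1+1}$, where the second paths of $w_0$ and $w_i$ carry the fractions $(1+s)/2$ and $(1+t_i)/2$ of their demands. The indices of the $t_i$ are cyclic. We call $z$ \emph{aligned} if all $t_i$ have a common value $t$. Between the center $z=0$ and an aligned point, the flows change by $(-s,v_0t)$ on link $0$ and by $(s,-v_1t)$ on link $1$.

\emph{The delays.} All exponents are $\beta$, and $a_l=1$ on main links. For $l\in\{0,1\}$, let $m_l=1$, and choose $\gamma_l$ so that the derivative $e_l'$ of the delay with respect to the load equals $W_l$ at $z=0$. Links $2$ and $L_i$ carry only the autonomous flows $(1-t_1)/I$ and $(2+t_i-t_{i+1})/I$, respectively. We give them $m_l=\mu/I$ and choose $\gamma_l$ so that
\[
e_2=1+IW_2(1-t_1)^\beta,\qquad e_{L_i}=1+R\,(2+t_i-t_{i+1})^\beta .
\]
On connectors, let $m_l=1$ and $\gamma_l=1/R$. Let $J_R(z)$ be the social delay. Increasing $a_l$ on a connector changes only one partial derivative of $J_R$, and either sign of change is available. Thus, we can choose these positive constants so that $\nabla J_R(0)=0$.

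\emph{The limits.} All limits below are taken as $R\to\infty$ and are uniform on the cube. For $l\in\{0,1\}$, we have $\alpha_l\to l$ and $e_l'\to W_l$. In a direction $(d^h,d^a)$, the derivative of $e_l$ is $e_l'\xi$, where $\xi=\phi^h(\alpha_l)d^h+\phi^a(\alpha_l)d^a$. Half of the second derivative of $f_le_l$ in this direction is
\begin{equation}\label{eq:hess}
e_l'\left[(d^h+d^a)\,\xi+\frac{B\xi^2}{\phi(\alpha_l)}-\delta\big(d^a-\alpha_l(d^h+d^a)\big)^2\right].
\end{equation}
Since $\nabla J_R(0)=0$, the difference $J_R(z)-J_R(0)$ is the sum over links of $f_le_l$ minus its first order Taylor polynomial at $z=0$. The connectors contribute $O(1/R)$. At aligned points, the contributions of links $0$ and $1$ tend to the first two terms of~\eqref{eq:Phi} by~\eqref{eq:hess}, and link $2$ contributes the third term. The links $L_i$ contribute $R\,U(z)$, where $U$ is continuous and independent of $R$. By strict convexity, $U\ge0$, with equality exactly at aligned points. Hence,
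\begin{equation}\label{eq:Jlim}
J_R(z)-J_R(0)=R\,U(z)+V(z)+o(1),
\end{equation}
where $V$ is continuous and equals $\Phi(s,t)$ at aligned points.

Let $F_i^R(z)$ be the delay of the second path of $w_i$ minus that of its first path, shifted by a constant so that $F_i^R(0)=0$. Let $\bar F^R:=\frac1I\sum_{i\ge1}F_i^R$, and note that the delays of the links $L_i$ cancel in this sum. The functions $F_0^R$ and $\bar F^R$ converge to continuous functions, whose values at aligned points are
\begin{equation}\label{eq:Flim}
W_1\xi_1-W_0\xi_0\qquad\text{and}\qquad v_0W_0\xi_0-v_1W_1\xi_1+W_2\big(1-(1-t)^\beta\big),
\end{equation}
respectively. Moreover, for $i\ge1$,
\begin{equation}\label{eq:locklim}
F_i^R(z)/R\ \to\ (2+t_i-t_{i+1})^\beta-(2+t_{i-1}-t_i)^\beta .
\end{equation}

\emph{The equilibria.} Suppose that the theorem is false. Then, for every $R$, there are prices under which every equilibrium $z$ satisfies
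\begin{equation}\label{eq:contra}
J_R(z)<\min J_R+1/R\le J_R(0)+1/R .
\end{equation}
Let $z^R$ be one such equilibrium. By~\eqref{eq:Jlim}, every limit point of $z^R$ is aligned and satisfies $\Phi\le0$. Proposition~\ref{prop:reduced} then gives $z^R\to0$. So, for large $R$, each $w_i$ uses both of its paths at $z^R$, and they have equal cost there. This determines the difference of their prices. It follows that, at any $z$, the cost of the second path of $w_i$ minus that of the first is
\[
E_i^R(z):=F_i^R(z)-F_i^R(z^R).
\]
Since $z^R\to0$, the limits~\eqref{eq:Flim} and~\eqref{eq:locklim} remain valid with $E$ in place of $F$.

By~\eqref{eq:corner} and~\eqref{eq:Flim}, there is a $\zeta\in(0,1)$ such that, for all large $R$, we have $E_0^R<0$ and $\sum_{i\ge1}E_i^R<0$ throughout the box $Z=[1-\zeta,1]^{2I_1+1}$. Apply Proposition~\ref{prop:vi} to $E^R$ on $Z$. We obtain a point $\hat z^R\in Z$ whose coordinate for $w_i$ equals $1$ if $E_i^R(\hat z^R)<0$, and equals $1-\zeta$ if $E_i^R(\hat z^R)>0$. In particular, at $\hat z^R$ we have $s=1$, and $t_i=1$ for at least one $i$.

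We claim that $\hat z^R\to(1,\dots,1)$. Otherwise, some subsequence converges to a point at which $t_i=1>t_{i+1}$ for some $i$. The right side of~\eqref{eq:locklim} is positive at this point. Thus, along the subsequence, the coordinate $t_i$ of $\hat z^R$ is eventually $1-\zeta$, which is a contradiction.

Consequently, for large $R$, no coordinate of $\hat z^R$ equals $1-\zeta$. Hence, $E_i^R(\hat z^R)\le0$ for all $i$, with equality whenever the first path of $w_i$ is used. That is, $\hat z^R$ is an equilibrium of the whole game. However,~\eqref{eq:Jlim} and $U\ge0$ give
\[
\liminf_{R\to\infty}\big(J_R(\hat z^R)-J_R(0)\big)\ge\Phi(1,1)>0,
\]
which contradicts~\eqref{eq:contra}.
\end{proof}

For every integer $\beta\ge5$, Theorems~\ref{thm:pos} and~\ref{thm:neg} show that all platooning networks with capacity gain $k$ and exponents at most $\beta$ admit optimal prices if and only if $k\le k_\beta$. In particular, arbitrary path prices have exactly the same threshold as marginal cost link prices.

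\section{Conclusion and Future Work}\label{sec:concl}

We studied how the existence of optimal fixed prices in homogeneous mixed--autonomy networks depends on the headway curve. We showed that every admissible curve that is not affine allows a loss that is exponential in the BPR exponent, whatever prices are set. For the platooning curve and exponents at most $\beta$, where $\beta\ge4$, we proved that marginal cost prices make all equilibria optimal when the capacity gain is at most $k_\beta$. For $\beta\ge5$, no fixed prices can guarantee this for a larger gain. For $\beta=4$, our results leave open the gains between $k_4\approx1.842$ and $1.85$. Networks with exponents at most $3$ are covered by Theorem~\ref{thm:pos} with $\beta=4$, but we have not determined their thresholds. Also, Theorem~\ref{thm:neg} shows only that the loss above the threshold is positive. It would be interesting to find the worst--case loss for a given exponent and gain, and to find the thresholds of curves that lie between the two models, such as those that arise when autonomous vehicles reorder themselves into platoons.

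\appendix

\section{Proof of Proposition~\ref{prop:link}}\label{app:link}

We drop the index $l$, write $b:=\beta_l$, and denote the two total flows by $n$ and $n^*$. If $n^*=0$, the left side of~\eqref{eq:link} is zero and the right side is nonnegative. By continuity in $f$, we may thus assume that $n,n^*>0$.

\emph{Reduction to $k=k_\beta$.} Let $\delta_\beta:=1-1/k_\beta$ and $\eta:=\sqrt{\delta/\delta_\beta}\in[0,1]$. The linear map $(f^h,f^a)\mapsto(f^h+(1-\eta)f^a,\ \eta f^a)$ preserves the total flow. The load of the image under the parameter $\delta_\beta$ is the load of the original flow under $\delta$. Hence, by the chain rule, if~\eqref{eq:link} holds for $k_\beta$ with weights $(\kappa^h,\kappa^a)$, then it holds for $k$ with weights $(\kappa^h,(1-\eta)\kappa^h+\eta\kappa^a)$.

From now on, let $k=k_\beta$. Then $\mu>1/2$, and $D=y^2-y>2$ by Proposition~\ref{prop:sign}. We choose
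\[
\kappa^h:=2B+D,\qquad\kappa^a:=2B .
\]

\emph{Normalization.} Let $\alpha,\alpha^*$ be the two autonomy levels, and put $u:=\alpha-\alpha^*$, $\phi:=\phi(\alpha)$ and $\phi^*:=\phi(\alpha^*)$. Define
\[
K(\alpha):=\kappa^h-D\alpha,\qquad K^*:=K(\alpha^*)\ge2B,\qquad Q:=K^*-B\ge B,
\]
\[
N(\alpha,\alpha^*):=\delta K^*(\alpha+\alpha^*)-D\phi^*=-D+\delta\kappa^h(\alpha+\alpha^*)-\delta D\alpha\alpha^* .
\]
We abbreviate $N(\alpha,\alpha^*)$ by $N$. Then $K(\alpha)\phi^*-K^*\phi=Nu$. Let $\rho:=x/x^*$ be the ratio of the loads, so that $n/n^*=\rho\phi^*/\phi$, and let $A:=(\rho^b-1)/b$. Since $\phi^*+\phi'(\alpha^*)u=\phi+\delta u^2$, we have
\[
\frac{\phi^h(\alpha^*)d^h+\phi^a(\alpha^*)d^a}{x^*}=\rho-1+\frac{\rho\,\delta u^2}{\phi},\qquad
\frac{\kappa^hd^h+\kappa^ad^a}{n^*}=K^*(\rho-1)+\frac{\rho Nu}{\phi}.
\]
Thus, after division by $n^*\gamma\, b\,(x^*/m)^b$, inequality~\eqref{eq:link} becomes
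\begin{equation}\label{eq:goal}
\Psi+\frac{\rho}{\phi}\big(ANu+\delta u^2\big)\ge0,\qquad\text{where }\ \Psi:=K^*A(\rho-1)-A+\rho-1 .
\end{equation}
This is clear for $\rho=1$.

\emph{Two bounds.} The function $N(\cdot,\cdot)$ is symmetric and increasing in each argument on $[0,1]^2$. Therefore, everywhere on this square,
\begin{equation}\label{eq:upper}
N(\cdot,\cdot)\le N(1,1)=4\delta B-\mu D=\mu(y^2-D)=\mu y=2\sqrt{\delta\mu B}.
\end{equation}
Next, $D^2=4\delta(B+D)$ gives $4\delta Q=D^2-4\delta D\alpha^*$. Hence,
\begin{equation}\label{eq:lower}
(D\phi^*-2\delta\alpha^*)^2-4\delta\phi^*Q=4\delta^2(\alpha^*)^2\big(1-(B+D)\phi^*\big)\le0,
\end{equation}
because $\phi^*\ge\mu>1/2$ and $D>2$.

\emph{The case $\rho<1$.} Put $t:=1-\rho$ and $\bar A:=-A\in(0,t]$. We first show that $\Psi\ge Q\rho A^2$. The difference
\[
\Psi-Q\rho A^2=Q\bar A(t-\rho\bar A)+B\bar At+\bar A-t
\]
does not increase if both $Q$ and $B$ are replaced by $(b-1)/2$. Using $b\bar A=1-\rho^b$, it then becomes
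\[
\rho\Big[\bar A-t\rho^{b-1}-\tfrac{b-1}{2}\bar A^2\Big].
\]
The bracket vanishes at $\rho=1$, and its derivative in $\rho$ is $-(b-1)\rho^{b-2}(t-\rho\bar A)\le0$. So it is nonnegative, as required.

If $Nu\le0$, then~\eqref{eq:goal} follows at once. Otherwise, we claim that $N^2\le4\delta\phi Q$. For $N>0$, this follows from~\eqref{eq:upper}. For $N<0$, we have $u<0$ and so $\phi\ge\phi^*$. Since $K^*\ge2$, we also have $0<-N\le D\phi^*-2\delta\alpha^*$, and~\eqref{eq:lower} proves the claim. Consequently,
\[
ANu+\delta u^2\ge-\frac{A^2N^2}{4\delta}\ge-\phi QA^2,
\]
which gives~\eqref{eq:goal}.

\emph{The case $\rho>1$.} Put $t:=\rho-1$, $\theta:=t/\rho\in(0,1)$ and $\omega:=1/t-1/A$, so that $\Psi=At(K^*-\omega)$. Let $N^*:=N(\alpha^*,\alpha^*)$, and note that $N=N^*+\delta K^*u$. Since $B\ge1$,
\[
2\delta\alpha^*-D\phi^*\le N^*-2\delta\alpha^*Q\theta\le N^* .
\]
By~\eqref{eq:upper} and~\eqref{eq:lower}, the middle term has absolute value at most $2\sqrt{\delta\phi^*Q}$. Hence,
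\[
Q\theta\phi^*+(N^*-2\delta\alpha^*Q\theta)\,u+\frac{\delta u^2}{\theta}\ge0 .
\]
Substituting $\phi^*=\phi+2\delta\alpha^*u+\delta u^2$, we obtain
\[
Nu\ge-Q\theta\phi+\delta u^2\Big(K^*-Q\theta-\frac1\theta\Big).
\]
Therefore, the left side of~\eqref{eq:goal} is at least
\[
At\,(B-\omega)+\frac{\rho A\,\delta u^2}{\phi}\Big(B-1+\frac{Q}{\rho}-\omega\Big).
\]
It suffices to show that $\omega\le B$ and $\omega\le B-1+B/\rho$. As $A$ increases with $b$, we may take $b=\beta$. Then
\[
\omega=\frac{\sum_{i=0}^{\beta-1}(\beta-1-i)\rho^i}{\sum_{i=0}^{\beta-1}\rho^i}
\]
is an average of $\beta-1,\dots,1,0$ with increasing weights, so $\omega\le B$. This also proves the second bound when $\rho\le B$. If $\beta\ge5$ and $\rho>B\ge2$, then $\omega<1/t<1\le B-1$. Finally, if $\beta=4$, then
\[
\rho\,\omega=\frac{\rho^3+2\rho^2+3\rho}{\rho^3+\rho^2+\rho+1}\le2\le\rho(B-1)+B .
\]
This proves~\eqref{eq:goal} in all cases. \qed

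\section{Proof of Proposition~\ref{prop:reduced}}\label{app:reduced}

Let $X:=\sqrt{\delta/(B+\delta)}$. From~\eqref{eq:abbr} and $D^2=4\delta(B+D)$, we have
\begin{equation}\label{eq:X}
D=BX+\frac{\delta(1+X)^2}{X},\qquad X=\frac{D}{2B+D},\qquad 2BX=\frac{y}{\sqrt{k+\epsilon/B}} .
\end{equation}
In particular, $2BX\le\min\{D,y\}$. Also, $B(\epsilon-\delta)=B\epsilon\delta\ge\delta^2$, which gives
\begin{equation}\label{eq:Dbound}
D\le2\delta+y .
\end{equation}
For a number $Y>0$ to be chosen below, put $P:=1+2\epsilon=(1+\delta)/\mu$ and
\[
v_0=1+X,\qquad v_1=P-Y,\qquad W_0=\frac1X,\qquad W_1=\frac kY,\qquad W_2=v_1-v_0 .
\]
With $\sigma:=s-t$, we have $\xi_0=Xt-\sigma$ and $\xi_1=\mu(Yt+P\sigma)$. Thus, $W_0\xi_0=W_1\xi_1=1$ at $(1,1)$, and both expressions in~\eqref{eq:corner} are zero. Define
\[
\Gamma:=4B\epsilon-D-BY-\frac{\epsilon}{Y},\qquad g:=2\beta\epsilon-\frac{4k\epsilon}{Y},\qquad \Lambda:=2BW_2=2B(2\epsilon-X-Y).
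\]
We first show that it is enough to find $Y$ with
\begin{equation}\label{eq:suff}
\Gamma>0,\qquad\Lambda>0,\qquad-\Lambda\le g\le\min\{\Gamma,\Lambda\}.
\end{equation}

\emph{Sufficiency of~\eqref{eq:suff}.} Since $\Lambda>0$, we have $W_2>0$ and $v_1>v_0$. By Bernoulli's inequality, $(1-t)^{\beta+1}\ge(1-t)^2(1-2Bt)$. So the last bracket in~\eqref{eq:Phi} is at least $\beta t^2+2Bt^2(1-t)$. Expanding the other two brackets in $t$ and $\sigma$ and using~\eqref{eq:X}, we obtain
\[
\Phi\ge\Gamma t^2+g\,t\sigma+\Big(\frac{B+1}{X}+\frac{k+BP^2}{Y}\Big)\sigma^2+\Lambda t^2(1-t).
\]
The coefficient of $\sigma^2$ is at least $BP^2/Y\ge4B(P-Y)\ge2\Lambda$. Moreover, on the square $[-1,1]^2$,
\begin{equation}\label{eq:ts}
t\sigma\le t^2(1-t)+\sigma^2 .
\end{equation}
Indeed, for $t\le0$ the right side is at least $t^2+\sigma^2$. For $t>0$ and $\sigma\le t(1-t)$, the inequality is immediate. In the remaining case, $t(1-t)<\sigma\le1-t$, and so $t\sigma-t^2(1-t)\le t(1-t)\sigma<\sigma^2$.

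If $g<0$, we use~\eqref{eq:ts} and $g\ge-\Lambda$. If $g\ge0$, we use $g|t\sigma|\le(\Gamma t^2+\Lambda\sigma^2)/2$. In both cases,
\[
\Phi\ge\tfrac12\big(\Gamma t^2+\Lambda\sigma^2\big).
\]
Hence, $\Phi/(s^2+t^2)$ is bounded below by a positive constant on the punctured square. This ratio depends continuously on the five parameters, uniformly in $(s,t)$, so it stays positive under small perturbations. Now decrease $W_2$ slightly, and then increase $W_0$ by a much smaller amount. This makes both inequalities in~\eqref{eq:corner} strict. A further small perturbation makes $v_0$ and $v_1$ rational. It remains to choose $Y$.

\emph{The case $\beta\ge5$ and $y_\beta<y\le3$.} Take $Y=\sqrt{\epsilon/B}$. Then
\[
\Gamma=y^2-y-D,\qquad\Lambda=y^2-y-2BX,\qquad g=y(y-2)-2\epsilon(y-1).
\]
By Proposition~\ref{prop:sign} and $2BX\le D$, we have $\Lambda\ge\Gamma>0$. By~\eqref{eq:Dbound}, $\Gamma-g\ge2\epsilon(y-1)-2\delta\ge0$. For the last condition,~\eqref{eq:X} gives
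\[
\frac{\Lambda+g}{y}=2y-3-\frac{y(y-1)}{2B}-\frac{1}{\sqrt{k+\epsilon/B}} .
\]
Regard $\epsilon=y^2/(4B)$ and $k=1+\epsilon$ as functions of $y$. Since $B\ge2$, the right side increases on $[2,3]$. So it suffices to check its sign at $y=y_\beta$. There, $D=y^2-y$, and therefore $\Lambda=D^2/(2B+D)$. Also,~\eqref{eq:cubic} reads $4B=(y-1)(4+y-y^2)/(y-2)$. With $u:=y_\beta-2\in(0,0.21)$, these relations yield
\[
\frac{\Lambda+g}{yu}=\frac{2(2+3u+u^2)}{2+u+u^2}-\frac{2+5u+u^2}{2-3u-u^2}
=\frac{4-12u-27u^2-18u^3-3u^4}{(2+u+u^2)(2-3u-u^2)} .
\]
The denominator is positive. The numerator is decreasing in $u$ and exceeds $0.11$ at $u=0.21$. Thus,~\eqref{eq:suff} holds.

\emph{The case $\beta\ge5$ and $y>3$.} Take $Y=2k/\beta$, so that $g=0$. We have $BY\le k\le1+y^2/8$ and $\epsilon/Y=B\delta+\delta/2=(1-\delta)y^2/4+\delta/2$. Using~\eqref{eq:Dbound} and $2BX\le y$,
\[
\Gamma\ge\frac{5y^2}{8}-y-1-\delta\Big(\frac52-\frac{y^2}{4}\Big)\ge\frac{5y^2}{8}-y-\frac54>0,\qquad
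\Lambda\ge\frac{3y^2}{4}-y-2>0 .
\]

\emph{The case $\beta=4$ and $k\ge1.85$.} Take $Y=3k/7$. Then $g=-4\epsilon/3<0$, and
\[
\Gamma=6\epsilon-\frac{9k}{14}-D-\frac{7\delta}{3},\qquad\Lambda+g=\frac{14\epsilon}{3}-\frac{9k}{7}-3X .
\]
At $k=1.85$, we have $\delta=17/37$, $D<2.817$ and $0.484<X<0.485$. This gives $\Gamma>0.02$ and $\Lambda+g>0.13$. For $k\ge1.85$, we have $0.484<X<1$, and so
\[
\frac{d\delta}{dk}=\frac1{k^2}<0.3,\qquad\frac{dD}{d\delta}=2+X+\frac1X<4.6,\qquad\frac{dX}{d\delta}=\frac{B}{2X(B+\delta)^2}<1 .
\]
Hence, both $\Gamma$ and $\Lambda+g$ increase with $k$, and~\eqref{eq:suff} holds for all $k\ge1.85$. \qed

\end{document}
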